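\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, fullpage, amsmath}
\usepackage[colorlinks]{hyperref}
\hypersetup{citecolor=blue}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Which topological groups satisfy the Krein-Milman theorem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

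\begin{abstract}
We show that a metrisable locally convex group satisfies the Krein-Milman theorem if and only if no null sequence in it is a basis of a pure subgroup. The same condition characterises Milman's converse. If the group is also complete, the condition says that some open subgroup is semidivisible. For groups that need not be metrisable, we remove connectedness from the theorem of Borwein and Giladi and weaken its divisibility hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Rational convex combinations make sense in any commutative group once denominators are cleared. Borwein and Giladi built a theory of convexity on this observation in~\cite{BG18}, and took up its topological side in~\cite{BG16}. Their Krein-Milman theorem~\cite[Theorem 3.1]{BG16} states that a compact convex subset of a \emph{semidivisible, connected}, locally convex group is the closed convex hull of its extreme points. They also gave Milman's converse for uniquely divisible locally convex groups~\cite[Theorem 3.3]{BG16}.

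Krein-Milman theorems are known for several other convexities. Poncet~\cite{Pon14} treats ordered structures. Fan~\cite{Fan63} and Bachir and Daniilidis~\cite{BD20} treat hulls defined by a family of functions; in a group, the hull defined by the continuous additive functions can be strictly larger than the closed convex hull (Remark~\ref{rmk separation}). Later work on convexity in groups includes~\cite{FP19} and the separation theorems of Li and Mastroeni~\cite{LM26}. We know of no earlier weakening of the hypotheses of~\cite[Theorem 3.1]{BG16}.

Here we replace those hypotheses by a necessary and sufficient condition. Our main result, Theorem~\ref{thm main}, applies to every locally convex group $X$ whose compact subsets are sequentially compact, and so to every metrisable one. It says that the following four properties are equivalent: the Krein-Milman theorem holds in $X$; Milman's converse holds in $X$; every compact convex set meets only finitely many cosets of the largest divisible subgroup; no null sequence is a basis of a pure subgroup. If $X$ is complete and metrisable, they hold exactly when $X$ has an open semidivisible subgroup. If $X$ is connected as well, they hold exactly when $X$ is a Fr\'echet space (Theorem~\ref{thm complete}).

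The proof has two parts. First, we prove both classical theorems for a compact convex set that meets finitely many cosets of the largest divisible subgroup. This needs no countability assumption, and it gives Theorem~\ref{thm local}, which contains the two theorems of~\cite{BG16} quoted above. (See Section~\ref{sec slices}.)

Second, we show that a sequentially compact set of the remaining kind produces a null sequence which is a basis of a pure subgroup, and that any such sequence produces countable counterexamples to both theorems. The difficulty is to make the sequence independent modulo all primes at once. We do this with Galvin's lemma from infinite Ramsey theory. (See Section~\ref{sec pure}.) The two parts are combined in Section~\ref{sec main}.

\subsection{Convexity and divisibility basics}
All groups are commutative, all group topologies are Hausdorff, and $\N=\{1,2,\dots\}$. The first two definitions are those of~\cite{BG16}.

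\begin{definition}[Convex set, extreme point]
Let $X$ be a group and $C\subseteq X$. Consider relations
\begin{align}\label{eq comb}
mx=\sum_{i=1}^n m_ix_i,\qquad x\in X,\quad x_i\in C,\quad m_i\in\N,\quad m=\sum_{i=1}^n m_i.
\end{align}
The set $C$ is convex if~\eqref{eq comb} always implies $x\in C$. A point $x\in C$ is extreme if~\eqref{eq comb} forces $x_i=x$ for all $i$. We write $\E(C)$ for the set of extreme points.
\end{definition}

\begin{definition}[Locally convex group, semidivisible group]
A topological group is locally convex if the convex open sets form a base. A group $X$ is semidivisible if $pX=X$ for some prime $p$.
\end{definition}

From now on $X$ is a locally convex group. If $U$ is a convex neighbourhood of $0$ and $k\in\N$, then
\begin{align}\label{eq root}
kx\in U\ \Longrightarrow\ x\in U,
\end{align}
because $kx=1\cdot(kx)+(k-1)\cdot 0$. Hence $X$ is torsion-free, and we regard it as a subgroup of the rational vector space $X_\Q=X\otimes\Q$. The convex hull $\conv(A)$ of $A\subseteq X$ consists of those rational convex combinations of points of $A$ that lie in $X$.

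The term `closed convex hull' has two possible meanings. We write $\cl\,\conv(A)$ for the closure of $\conv(A)$, and $\overline{\conv}(A)$ for the smallest closed convex set containing $A$. Thus $\cl\,\conv(A)\subseteq\overline{\conv}(A)$. Our results hold with either meaning.

\begin{definition}[Divisible part, indivisible element]
The divisible part of $X$ is $D=\bigcap_{k\in\N}kX$. It is the largest rational subspace of $X_\Q$ contained in $X$. An element $e\in X$ is indivisible if $e\notin pX$ for every prime $p$.
\end{definition}

\begin{definition}[Pure sequence]
A sequence $(e_n)$ in $X$ is pure if a finite rational combination $\sum q_ne_n$ belongs to $X$ only when all the $q_n$ are integers. It is null if $e_n\to0$.
\end{definition}

A pure sequence is linearly independent over $\Q$. In algebraic language it is a basis of a free subgroup $F$ which is pure, that is, $F\cap kX=kF$ for all $k\in\N$.

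The only separation result we need is the separation of points, for which the usual argument works.

\begin{prop}[Separation of points]\label{prop points}
The continuous additive functions $X\to\R$ separate the points of $X$.
\end{prop}

\begin{proof}
Let $x\neq0$, and let $U$ be a symmetric convex neighbourhood of $0$ with $x\notin U$. Let $W$ and $Y$ be the rational convex hull and the rational span of $U$ in $X_\Q$. Then $W\cap X=U$, and
\begin{align}\label{eq gauge}
\rho_U(y)=\inf\{q\in\Q~|~q>0,\ y\in qW\}
\end{align}
is a finite seminorm on $Y$. If $x\in Y$, then $\rho_U(x)\ge1$. The one-step extension proof of the Hahn-Banach theorem applies to real-valued $\Q$-linear maps, and gives such a map $\varphi$ on $Y$ with $\varphi(x)=1$ and $|\varphi|\le\rho_U$. Extend it $\Q$-linearly to $X_\Q$. If $x\notin Y$, take a $\Q$-linear $\varphi$ which vanishes on $Y$ and has $\varphi(x)=1$. In both cases $|\varphi|\le1/k$ on the neighbourhood $\{y\in X~|~ky\in U\}$ of $0$, so $\varphi$ is continuous on $X$.
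\end{proof}

\section{Compact convex sets in topological groups}\label{sec slices}

\subsection{Slices}
Fix a nonempty compact convex set $C\subseteq X$. Let $\Phi$ be the set of all additive $\varphi:X\to\R$ whose \emph{restriction to $C$} is continuous, and give $V=\R^{\Phi}$ the product topology. By Proposition~\ref{prop points}, the map $x\mapsto(\varphi(x))_{\varphi\in\Phi}$ extends to a $\Q$-linear injection of $X_\Q$ into $V$. We use it to regard $X_\Q$ as a subset of $V$. The map is continuous on the compact set $C$, so $X$ and $V$ induce the same topology on $C$, and $C$ is closed in $V$. The symbols $\co$, $\overline{\co}$ and $\ext$ denote the convex hull, closed convex hull and extreme points in the real locally convex space $V$.

\begin{definition}[Slice]
The slices of $C$ are the sets $C\cap(x+D)$ with $x\in C$.
\end{definition}

The next proof starts from an observation familiar for lattice polytopes~\cite{Rab89}: two points that are congruent modulo $k$ are joined by an arithmetic progression with $k$ steps.

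\begin{prop}[Structure of slices]\label{prop slices}
Assume that $x,y\in C$.
\begin{enumerate}
\item[(a)] For every $k\in\N$, the set $C\cap(x+kX)$ is compact.
\item[(b)] The slice $C\cap(x+D)$ is compact, and is convex in the real space $V$.
\item[(c)] If $y-x\notin D$, then $y-x=ke$, where $k\in\N$, $e$ is indivisible and $x+e\in C$.
\end{enumerate}
\end{prop}

\begin{proof}
By the convexity of $C$,
\begin{align}\label{eq progression}
y-x\in kX\ \Longrightarrow\ x+\frac jk(y-x)\in C\quad\text{for } j=0,\dots,k.
\end{align}
Hence $C\cap(x+kX)$ is the image of the compact set $\{z\in C~|~x+k(z-x)\in C\}$ under the map $z\mapsto x+k(z-x)$. This proves (a), and intersecting over $k$ shows that slices are compact.

Suppose that $y-x\in kX$ for infinitely many $k$. Since $C$ is closed in $V$, it follows from~\eqref{eq progression} that $C$ contains the real segment $[x,y]$. For $z\in[x,y]$ and $k\in\N$ we then have $x+(z-x)/k\in C\subseteq X$, and so $z-x\in D$. Thus $[x,y]$ lies in the slice of $x$. This proves (b). It also shows that if $y-x\notin D$, there is a largest $k$ with $y-x\in kX$. Then $e=(y-x)/k$ is indivisible, and $x+e\in C$ by~\eqref{eq progression}.
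\end{proof}

\begin{prop}[Small indivisible elements]\label{prop small}
Assume that $C$ has infinitely many slices. Then for some $x\in C$, the set $C-x$ contains a net of indivisible elements converging to $0$. If $C$ is sequentially compact, the net can be taken to be a sequence.
\end{prop}

\begin{proof}
Choose a sequence of points from distinct slices, and a subnet $(y_\alpha)$ converging to some $x\in C$. In the sequentially compact case take a subsequence. At most one term of the sequence is in the slice of $x$, so we may assume that no $y_\alpha$ is. Write $y_\alpha-x=k_\alpha e_\alpha$ as in Proposition~\ref{prop slices}(c). For $\varphi\in\Phi$ we have $|\varphi(e_\alpha)|\le|\varphi(y_\alpha)-\varphi(x)|\to0$. So the points $x+e_\alpha$ of $C$ converge to $x$ in $V$, and therefore in $X$.
\end{proof}

\subsection{Sets with finitely many slices}
The classical Krein-Milman theorem in $V$ approximates points by real convex combinations. We must replace these by rational combinations that lie in $X$.

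\begin{prop}[Rational perturbation of weights]\label{prop weights}
Assume that $C$ has finitely many slices. Let $x,a_1,\dots,a_n\in C$ satisfy $x=\sum\lambda_ia_i$ in $V$, where $\lambda\in\R^n$ and $\sum\lambda_i=1$. Then there is an affine subspace $P\subseteq\{\mu\in\R^n~|~\sum\mu_i=1\}$ containing $\lambda$, such that $P\cap\Q^n$ is dense in $P$ and
\[\sum_{i=1}^n\mu_ia_i\in x+D\qquad\text{for all }\mu\in P\cap\Q^n.\]
\end{prop}

\begin{proof}
Let $\Psi$ be the set of $\Q$-linear maps $X_\Q\to\Q$ that vanish on $D$. Each $\psi\in\Psi$ is constant on every slice. The slices form a finite partition of $C$ into closed sets, so $\psi|_X\in\Phi$. Hence $\lambda$ belongs to
\[P=\Big\{\mu\in\R^n~\Big|~\sum\mu_i=1,\ \ \sum\mu_i\psi(a_i)=\psi(x)\text{ for all }\psi\in\Psi\Big\}.\]
This set is defined by linear equations with rational coefficients, so its rational points are dense in it. If $\mu\in P\cap\Q^n$, then $\sum\mu_ia_i-x$ is an element of $X_\Q$ annihilated by $\Psi$, and so it lies in $D$.
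\end{proof}

\begin{thm}[Krein-Milman and Milman theorems for finitely many slices]\label{thm finite}
Assume that $C$ is a compact convex subset of a locally convex group, and that $C$ has finitely many slices. Then for every $A\subseteq C$ we have $\cl\,\conv(A)=\overline{\conv}(A)$, and this set equals $C$ if and only if $\E(C)\subseteq\overline A$. In particular, $C=\cl\,\conv(\E(C))$.
\end{thm}

\begin{proof}
We first show that
\begin{align}\label{eq hulls}
\cl\,\conv(A)=\overline{\conv}(A)=C\cap\overline{\co}(A).
\end{align}
The last set is closed and convex in $X$, so each set in~\eqref{eq hulls} is contained in the next. Let $x\in C\cap\overline{\co}(A)$. Let $K_1,\dots,K_r$ be the slices that meet $A$, and put $B_i=\overline{\co}(A\cap K_i)$. By Proposition~\ref{prop slices}(b), $B_i$ is a compact convex subset of $K_i$. The convex hull of finitely many compact convex subsets of $V$ is compact, so $\overline{\co}(A)=\co(B_1\cup\dots\cup B_r)$. Omitting zero terms, we can write $x=\sum\lambda_ib_i$ with $b_i\in B_i$, $\lambda_i>0$ and $\sum\lambda_i=1$.

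Apply Proposition~\ref{prop weights} to this representation. Choose a rational $\mu\in P$ with positive entries close to $\lambda$, and rational convex combinations $b_i'$ of points of $A\cap K_i$ close to $b_i$. Since $b_i'-b_i\in D$, the point $x'=\sum\mu_ib_i'$ lies in $x+D\subseteq X$. Therefore $x'\in\conv(A)\subseteq C$. Such points approximate $x$ in $V$, hence in $C$, and~\eqref{eq hulls} follows.

The set $K=\co(C)$ is compact, being the convex hull of the slices. We next show that
\begin{align}\label{eq ext}
\E(C)=\ext(K).
\end{align}
An extreme point of $K=\co(C)$ belongs to $C$ and is extreme there. Conversely, let $x\in C\setminus\ext(K)$. Write $x$ as the midpoint of two other points of $K$, expand these as convex combinations of points of $C$, and cancel any weight on $x$ itself. This gives $x\in\co(C\setminus\{x\})$. Take a shortest representation $x=\sum\lambda_ia_i$ of this kind. Then all $\lambda_i$ are positive and the $a_i$ are affinely independent in $V$. Let $P$ be given by Proposition~\ref{prop weights}.

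If $P=\{\lambda\}$, then $\lambda$ is rational and $x\notin\E(C)$. Otherwise there is $\nu\neq0$ such that $\lambda\pm\nu$ belong to $P$ and have positive entries. Approximating them by rational points of $P$, we see that $x_\pm=\sum(\lambda_i\pm\nu_i)a_i$ are limits of points of $C$, and so belong to $C$. They are distinct by affine independence, and $2x=x_++x_-$. Again $x\notin\E(C)$, which proves~\eqref{eq ext}.

The set in~\eqref{eq hulls} equals $C$ exactly when $\overline{\co}(A)=K$. By the classical Krein-Milman theorem and Milman's converse~\cite[Section 1]{Phe01}, this happens exactly when $\ext(K)\subseteq\overline A$. Now use~\eqref{eq ext}.
\end{proof}

\begin{thm}[Local divisibility suffices]\label{thm local}
Assume that $X$ is a locally convex group with a neighbourhood $U$ of $0$ such that either
\begin{enumerate}
\item[(a)] $U$ contains no indivisible element, or
\item[(b)] for some prime $p$, $U$ meets only finitely many cosets of $pX$.
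\end{enumerate}
Then every compact convex $C\subseteq X$ has finitely many slices, and $C=\cl\,\conv(\E(C))$. Moreover, $\E(\overline{\conv}(A))\subseteq\overline A$ whenever $\overline{\conv}(A)$ is compact.
\end{thm}

\begin{proof}
Suppose that $C$ has infinitely many slices. By Proposition~\ref{prop small}, after a translation $0\in C$ is a limit of indivisible elements of $C\cap U$. This contradicts (a). Under (b), these elements lie in finitely many sets $C\cap(y+pX)$ with $y\in C\setminus pX$. By Proposition~\ref{prop slices}(a), the union of these sets is closed. It does not contain $0$, which is again a contradiction. The other assertions follow from Theorem~\ref{thm finite}.
\end{proof}

\begin{remark}
A semidivisible group satisfies both (a) and (b) with $U=X$, so Theorem~\ref{thm local} contains Theorems 3.1 and 3.3 of~\cite{BG16}. It also covers the product of a semidivisible locally convex group with a discrete torsion-free group. It covers every locally convex group of finite rank $r$ too, since $|X/pX|\le p^r$ in that case. \qede
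\end{remark}

\section{Pure null sequences}\label{sec pure}

\subsection{Failure of the Krein-Milman theorem and of its converse}
Let $e_0,e_1,\dots$ be a pure sequence, and put
\[y_n=2e_n-e_{n+1},\qquad B=\{0\}\cup\{y_n~|~n\ge0\}.\]
Since $e_n$ is the midpoint of $y_n$ and $e_{n+1}$, induction gives
\begin{align}\label{eq average}
e_0=\sum_{i=0}^{n-1}2^{-i-1}y_i+2^{-n}e_n\qquad(n\in\N).
\end{align}

\begin{prop}[Too few extreme points]\label{prop km fails}
The sets $B$ and $C=B\cup\{e_n~|~n\ge0\}$ are convex, and $\E(C)=B$. If $e_n\to0$, both sets are compact, and so $\overline{\conv}(\E(C))=B\neq C$.
\end{prop}

\begin{proof}
For a finite rational combination $z=\sum z_ne_n$ and $k\ge0$, put
\[\ell_k(z)=\sum_{n\le k}2^{n-k-1}z_n,\]
and put $\ell_{-1}=0$. Then $z_k=2\ell_k(z)-\ell_{k-1}(z)$, so the numbers $\ell_k(z)$ determine $z$. We have $\ell_n(y_n)=1$ and $\ell_k(y_n)=0$ for $k\ne n$. Also $\ell_k(e_n)$ is $2^{n-k-1}$ for $k\ge n$, and $0$ for $k<n$.

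Let $z\in\conv(C)$ be nonzero. Then $\ell_k(z)\ge0$ and $\sum_k\ell_k(z)\le1$, and the $z_k$ are integers by purity. Let $n$ be the first index with $\ell_n(z)>0$. Then $z_k=0$ for $k<n$, and $z_n=2\ell_n(z)\in\{1,2\}$. If $z_n=2$, all other $\ell_k(z)$ vanish and $z=y_n$. If $z_n=1$, then for every $j\ge0$,
\[2^{j+1}\ell_{n+j}(z)=\sum_{i=0}^j2^iz_{n+i}\]
is a nonnegative odd integer. So $\ell_{n+j}(z)\ge2^{-j-1}$. These lower bounds add up to $1$, so they are all attained and $z=e_n$. Thus $C$ is convex. For $z\in\conv(B)$ only finitely many $\ell_k(z)$ are nonzero, so the case $z=e_n$ does not occur and $B$ is convex.

The point $e_n$ is not extreme, as $2e_n=y_n+e_{n+1}$. The point $y_n$ is the only maximiser of $\ell_n$ on $C$, and $0$ is the only minimiser of $z\mapsto\sum z_k$, so these points are extreme. If $e_n\to0$, then $y_n\to0$, and both sets are compact.
\end{proof}

\begin{prop}[An extra extreme point]\label{prop milman fails}
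Assume that $X$ contains a pure null sequence. Then there is a countable compact set $A\subseteq X$ such that $\cl\,\conv(A)$ is compact and convex, and has an extreme point outside $A$.
\end{prop}

\begin{proof}
Relabel the terms of the sequence as $e_n$ ($n\ge0$), $f_n$ ($n\ge1$) and $g_{n,j}$ ($n\ge1$, $j\in\Z/2^n\Z$), and define $y_n$ and $B$ as above. For each $n\ge1$, let $(b_{n,j})_{j\in\Z/2^n\Z}$ be a list in which $y_i$ occurs $2^{n-i-1}$ times for $0\le i<n$, and $e_n$ occurs once. Put
\begin{gather*}
a_{n,j}=b_{n,j}+f_n+g_{n,j}-g_{n,j+1},\\
A=B\cup\{a_{n,j}~|~n\ge1,\ j\in\Z/2^n\Z\},\qquad C=A\cup\{e_0\}\cup\{e_0+f_n~|~n\ge1\}.
\end{gather*}
By~\eqref{eq average}, the average of $a_{n,j}$ over $j$ is $e_0+f_n$. Hence $C\subseteq\cl\,\conv(A)$. For every neighbourhood $U$ of $0$, all but finitely many $a_{n,j}$ lie in $B+U$. Since $B$ is compact, every open set containing $B$ contains such a set $B+U$. It follows that $A$ is compact, and so is $C$.

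Let $z\in\conv(C)$. It is a rational convex combination of points of $A\cup\{e_0\}$, say
\[z=\sum\lambda_{n,j}a_{n,j}+\alpha e_0+\sum\beta_iy_i,\]
with the remaining weight on $0$. By purity, its coefficients with respect to the $e_n$, $f_n$ and $g_{n,j}$ are integers. The coefficient of $f_n$ is $\sum_j\lambda_{n,j}$, which is therefore $0$ or $1$.

Suppose it is $1$ for some $n$, so that all other weights vanish. The coefficient of $g_{n,j}$ is $\lambda_{n,j}-\lambda_{n,j-1}$. Hence either some $\lambda_{n,j}$ equals $1$, or all of them are equal. So $z=a_{n,j}$ or $z=e_0+f_n$.

Suppose instead that all $\lambda_{n,j}$ vanish. If some $\beta_i$ is positive, take the largest such $i$. The coefficient of $e_{i+1}$ is $-\beta_i$, so $\beta_i=1$ and $z=y_i$. Otherwise $z=\alpha e_0$ with $\alpha\in\{0,1\}$.

Thus $C$ is convex, and $C=\cl\,\conv(A)$. Finally, in a representation of $e_0$ as a convex combination of points of $C$, the coefficients of the $f_n$ show that only points of $B\cup\{e_0\}$ occur. The preceding paragraph then gives $\alpha=1$. So $e_0\in\E(C)\setminus A$.
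\end{proof}

\subsection{A Ramsey-type result}
We use the following form of Galvin's lemma. An initial segment of a set $L\subseteq\N$ is a set $\{n\in L~|~n\le k\}$.

\begin{thm}[Galvin,~\cite{Gal68}; see also~\cite{GP73}]\label{thm galvin}
Assume that $\mathcal F$ is a family of finite subsets of $\N$. Then there is an infinite $M\subseteq\N$ such that either no member of $\mathcal F$ is contained in $M$, or every infinite subset of $M$ has an initial segment in $\mathcal F$.
\end{thm}

Let $\T=\R/\Z$, and let $\|\cdot\|$ denote the distance to $0$ in $\T$. In the next proof we pass from finite subgroups of a torus to a limiting closed subgroup. The use of closed subgroups of tori to control lattice points in simplices goes back to Lawrence~\cite{Law91}.

\begin{prop}[Approximating half of a point mass]\label{prop ramsey}
Let $\Gamma$ be a group of finitely supported sequences $\gamma:\N\to\Q/\Z$, each satisfying $\sum_n\gamma_n=0$. Assume that
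\begin{enumerate}
\item[(a)] for every prime $p$, $\Gamma$ has only finitely many elements of order $p$;
\item[(b)] every infinite subset of $\N$ contains the support of a nonzero element of $\Gamma$.
\end{enumerate}
Then there are $s\in\N$ and finitely supported rational probability vectors $\lambda^1,\lambda^2,\dots$ on $\N$, whose reductions modulo $1$ belong to $\Gamma$, such that
\[\lim_{k\to\infty}\lambda^k_s=\frac12,\qquad\lim_{k\to\infty}\lambda^k_n=0\quad(n\neq s).\]
\end{prop}

\begin{proof}
\emph{Step 1: circuits.} Call a set a circuit if it is minimal among the supports of nonzero elements of $\Gamma$. Coordinates sum to zero, so a circuit has at least two elements. Since $\Gamma$ is a torsion group, each circuit $S$ is the support of an element $\omega^S\in\Gamma$ of some prime order $p(S)$. At any given coordinate in $S$, the multiples of $\omega^S$ take all the values $j/p(S)$ modulo $1$. By (a),
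\begin{align}\label{eq large primes}
\text{for every $c>0$, only finitely many circuits $S$ have $p(S)\le c$.}
\end{align}

Apply Theorem~\ref{thm galvin} to the family of circuits. The first alternative is excluded by (b). So there is an infinite set $M_0$, each of whose infinite subsets has a circuit as an initial segment. Consider the finite sets $T\subseteq M_0$ of which no initial segment, including $T$ itself, is a circuit. The empty set is one of them. If each of them could be extended to another by adding a larger element of $M_0$, we would obtain an infinite subset of $M_0$ with no circuit as an initial segment. Hence there is a finite $T\subseteq M_0$ such that $T\cup\{m\}$ is a circuit for every $m\in M_0$ beyond $T$. As singletons are not circuits, $T\neq\emptyset$.

\emph{Step 2: moving mass between late coordinates.} Give $\T^T$ the metric $\sum_{t\in T}\|h_t-h_t'\|$, and let $\sigma(h)=\sum_{t\in T}h_t$. For $m\in M_0$ beyond $T$, let $\Gamma_m$ be the group generated by $\omega^{T\cup\{m\}}$, and let $H_m\subseteq\T^T$ consist of the restrictions of its elements to $T$. An element of $\Gamma_m$ with restriction $h$ has $m$-th coordinate $-\sigma(h)$.

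The nonempty closed subsets of $\T^T$ form a compact space in the Hausdorff metric. So there are an infinite set $M\subseteq M_0$ beyond $T$ and a closed set $H\subseteq\T^T$ such that the Hausdorff distances $\delta_m$ between $H_m$ and $H$ satisfy $\sum_{m\in M}\delta_m<\infty$. As a limit of subgroups, $H$ is a subgroup. The group $\sigma(H_m)$ has order $p(T\cup\{m\})$, which tends to infinity by~\eqref{eq large primes}. Therefore $\sigma(H)=\T$.

We claim that if $R\subseteq M$ is finite and nonempty, and $\xi\in\T^R$ satisfies $\sum_{m\in R}\xi_m=0$, then there is $\gamma\in\Gamma$ supported in $T\cup R$ with
\begin{align}\label{eq transfer}
\|\gamma_m-\xi_m\|\le\delta_m\quad(m\in R),\qquad\sum_{t\in T}\|\gamma_t\|\le\sum_{m\in R}\delta_m.
\end{align}
To see this, choose $h^m\in H$ with $\sigma(h^m)=-\xi_m$ for all but one $m\in R$. Define the remaining $h^m\in H$ by $\sum_{m\in R}h^m=0$. It also satisfies $\sigma(h^m)=-\xi_m$, since the $\xi_m$ sum to zero. Choose $\gamma^m\in\Gamma_m$ whose restriction to $T$ is within $\delta_m$ of $h^m$. Then $\gamma=\sum_{m\in R}\gamma^m$ satisfies~\eqref{eq transfer}.

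\emph{Step 3: the probability vectors.} Fix $s\in T$, and let $0<\eps\le1/(4|T|)$. Take $N\ge\max T$ so large that $\sum_{m\in M,\,m>N}\delta_m<\eps$, and that every circuit with $p(S)\le1/\eps$ lies in $\{1,\dots,N\}$.

For $t\in T$, the set $\{t\}\cup\{m\in M~|~m>N\}$ is an infinite subset of $M_0$. It therefore has an initial segment $\{t\}\cup R_t$ which is a circuit. Here $R_t$ is a nonempty subset of $M$ beyond $N$, so the prime of this circuit exceeds $1/\eps$. Hence some $\eta^t\in\Gamma$ supported in $\{t\}\cup R_t$ has $t$-th coordinate $\tau_t$ modulo $1$, where
\[\tau_s\in\big[\tfrac12,\tfrac12+\eps\big],\qquad\tau_t\in[\eps,2\eps]\quad(t\neq s).\]
Put $\eta=\sum_{t\in T}\eta^t$ and $R=\bigcup_{t\in T}R_t$. Then $\eta_t\equiv\tau_t$ modulo $1$ for $t\in T$. Since $\sum_{t\in T}\tau_t\le1-\eps$, we can choose real numbers $\tau_m\ge\delta_m$ ($m\in R$) such that $\sum_{n\in T\cup R}\tau_n=1$.

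The elements $\xi_m=\tau_m-\eta_m$ of $\T$, for $m\in R$, sum to zero. Take $\gamma$ as in~\eqref{eq transfer}. Let $\theta_m$ and $\theta_t$ be real representatives of least absolute value of $\gamma_m-\xi_m$ ($m\in R$) and of $\gamma_t$ ($t\in T$). Define $\lambda=\tau+\theta$ on $T\cup R$, and $\lambda=0$ elsewhere.

The reduction of $\lambda$ modulo $1$ is $\eta+\gamma\in\Gamma$. So $\lambda$ has rational entries and an integer sum. By~\eqref{eq transfer}, its entries are nonnegative and its sum differs from $1$ by at most $2\eps<1$. Thus $\lambda$ is a probability vector. Moreover $|\lambda_s-\frac12|\le2\eps$, and $\lambda_n\le3\eps$ for all $n\le N$ with $n\neq s$. Letting $\eps\to0$ and $N\to\infty$ gives the required sequence.
\end{proof}

\subsection{Extracting a pure sequence}

\begin{thm}[Extraction theorem]\label{thm extract}
Assume that $C$ is a compact convex subset of a locally convex group $X$, and that $(x_n)$ is a null sequence of indivisible elements of $X$ lying in $C$. Then there are $n_1<n_2<\cdots$ such that $e_k=x_{n_{2k}}-x_{n_{2k-1}}$ is a pure null sequence.
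\end{thm}

\begin{proof}
Note that $0\in C$. For a prime $p$ and $m\in\N$, the set $C\cap(x_m+pX)$ is closed by Proposition~\ref{prop slices}(a), and it does not contain $0$. Hence each coset of $pX$ contains $x_n$ for only finitely many $n$. If $F$ is a finitely generated subgroup, then $F+pX$ is a finite union of such cosets. Passing to a subsequence, we may therefore assume that
\begin{align}\label{eq independent}
x_n\notin\Z x_1+\dots+\Z x_{n-1}+pX\qquad\text{for all $n$ and all primes }p\le n.
\end{align}

Consider the finitely supported rational sequences $\lambda$ with $\sum\lambda_n\in\Z$ and $\sum\lambda_nx_n\in X$. Both conditions depend only on $\lambda$ modulo $1$. Let $\Gamma$ be the group of the reductions of these sequences. An element of $\Gamma$ of prime order $p$ is represented by $(a_n/p)$, where $0\le a_n<p$ are integers and $\sum a_nx_n\in pX$. If $n$ is the largest index with $a_n\neq0$, then $x_n\in\Z x_1+\dots+\Z x_{n-1}+pX$, and so $n<p$ by~\eqref{eq independent}. Thus $\Gamma$ satisfies condition (a) of Proposition~\ref{prop ramsey}.

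Suppose that it also satisfies (b), and take $s$ and $\lambda^k$ from that proposition. The points $c_k=\sum_n\lambda^k_nx_n$ lie in $X$, and hence in $C$. Let $\Phi$ and $V$ be associated with $C$ as in Section~\ref{sec slices}. For $\varphi\in\Phi$ we have $\varphi(x_n)\to0$. The $\lambda^k$ are probability vectors, so their coordinatewise convergence gives $\varphi(c_k)\to\varphi(x_s)/2$. Thus $c_k\to x_s/2$ in $V$. Since $C$ is closed in $V$, we get $x_s/2\in C\subseteq X$. This is impossible, as $x_s$ is indivisible.

So (b) fails, and some infinite set $\{n_1<n_2<\cdots\}$ contains the support of no nonzero element of $\Gamma$. Suppose that a finite rational combination $\sum q_k(x_{n_{2k}}-x_{n_{2k-1}})$ lies in $X$. The sequence with $q_k$ at $n_{2k}$, $-q_k$ at $n_{2k-1}$ and $0$ elsewhere reduces to an element of $\Gamma$ supported in this set. That element is zero, so every $q_k$ is an integer.
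\end{proof}

\section{The Krein-Milman theorem characterised}\label{sec main}

\subsection{The main theorem}

\begin{thm}[Characterisation of the Krein-Milman theorem for groups]\label{thm main}
Assume that $X$ is a locally convex group whose compact subsets are sequentially compact (as holds if $X$ is metrisable). Then the following are equivalent.
\begin{enumerate}
\item[(i)] $C=\cl\,\conv(\E(C))$ for every compact convex $C\subseteq X$.
\item[(ii)] $C=\overline{\conv}(\E(C))$ for every compact convex $C\subseteq X$.
\item[(iii)] $\E(\overline{\conv}(A))\subseteq A$ whenever $A$ and $\overline{\conv}(A)$ are compact.
\item[(iv)] Every compact convex subset of $X$ meets only finitely many cosets of the divisible part of $X$.
\item[(v)] $X$ contains no pure null sequence.
\end{enumerate}
The implications $\mathrm{(iv)}\Rightarrow\mathrm{(i)}\Rightarrow\mathrm{(ii)}\Rightarrow\mathrm{(v)}$ and $\mathrm{(iv)}\Rightarrow\mathrm{(iii)}\Rightarrow\mathrm{(v)}$ hold in every locally convex group.
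\end{thm}

\begin{proof}
By Theorem~\ref{thm finite}, (iv) implies (i) and (iii). Since $\cl\,\conv(\E(C))\subseteq\overline{\conv}(\E(C))\subseteq C$, (i) implies (ii). By Propositions~\ref{prop km fails} and~\ref{prop milman fails}, each of (ii) and (iii) implies (v). None of this uses sequential compactness.

Suppose that (iv) fails. By Proposition~\ref{prop small} and sequential compactness, some compact convex set contains a null sequence of indivisible elements. By Theorem~\ref{thm extract}, (v) fails.
\end{proof}

\begin{remark}
The counterexamples of Section~\ref{sec pure} are countable, so under the hypothesis of Theorem~\ref{thm main} it is enough to test (i)--(iii) on countable sets. Also, the proof uses local convexity only through Proposition~\ref{prop points}, which itself implies that $X$ is torsion-free. Local convexity may therefore be replaced by the assumption that the continuous additive real functions separate points. \qede
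\end{remark}

\begin{example}[Two dense subgroups of the line]
Every subgroup of a locally convex vector space is a locally convex group. In $\Z[1/\pi]\subseteq\R$, the sequence $(\pi^{-n})$ is pure and null, since $\pi$ is transcendental. So the Krein-Milman theorem and its converse both fail in this group.

Now let $Q$ be the group of rationals with square-free denominator, and let $X=\Z+Y\subseteq\R$, where $Y=\sum_{n\ge1}Q\pi^n$. For any $u,v\in X$ there are integers $a,b$, not both zero, with $au+bv\in Y$. Then $(au+bv)/p\in X$ for all large primes $p$. Hence $X$ has no pure sequence, and both theorems hold in $X$. This does not follow from Theorem~\ref{thm local}. Indeed, the elements $1+q\pi$ with $q\in Q$ are indivisible and dense, and every $pX$ is a dense subgroup of infinite index. \qede
\end{example}

\begin{example}[Sequential compactness cannot be omitted]\label{ex beta}
Let $X$ be the group of finitely supported integer-valued measures on $\beta\N$, with the weak$^*$ topology of $C(\beta\N)^*=\ell_\infty^*$. Weak$^*$ null sequences in $\ell_\infty^*$ are weakly null by Grothendieck's theorem, and weakly null sequences in $\ell_1(\beta\N)$ are norm null by Schur's theorem; see~\cite[Chapter VII]{Die84}. So null sequences in $X$ are eventually zero, and (v) holds.

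Let $S:\beta\N\to\beta\N$ be the continuous extension of $n\mapsto n+1$. It is injective. No iterate $S^k$ has a fixed point, as one sees from residues modulo $k+1$. Writing $\delta_u$ for the point mass at $u$, consider the compact sets
\[B=\{2\delta_u-\delta_{Su}~|~u\in\beta\N\},\qquad C=B\cup\{\delta_u~|~u\in\beta\N\}.\]
Call two points of $\beta\N$ equivalent if one is an $S$-iterate of the other. Each element of $C$ has total mass $1$ and is supported in one class. A convex combination of such elements that lies in $X$ gives integer mass to every class, so it involves only one class. The finitely many points involved are then of the form $S^nu$ for a single $u$. Proposition~\ref{prop km fails}, applied to the pure sequence $(\delta_{S^nu})_{n\ge0}$, now shows that $B$ and $C$ are convex; the value $0$ is excluded by total mass. No $\delta_u$ is extreme in $C$, so $\overline{\conv}(\E(C))\subseteq B\neq C$. Thus (ii) fails. \qede
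\end{example}

\subsection{Complete groups}
For complete metrisable groups, a local form of the semidivisibility assumed in~\cite{BG16} turns out to be necessary.

\begin{thm}[Complete metrisable groups]\label{thm complete}
Assume that $X$ is a complete metrisable locally convex group. Then the conditions of Theorem~\ref{thm main} hold if and only if $X$ has an open semidivisible subgroup. If $X$ is also connected, they hold if and only if $X$ is the additive group of a real Fr\'echet space.
\end{thm}

\begin{proof}
An open semidivisible subgroup is a neighbourhood of $0$ without indivisible elements. If there is one, Theorem~\ref{thm local} applies.

Conversely, assume (v). Each subgroup $pX$ is closed: if $(px_n)$ converges, then $(x_n)$ is Cauchy by~\eqref{eq root}, and so it converges. Suppose that $pX$ is open for no prime $p$. Then every $pX$ is nowhere dense. Let $(U_n)$ be a decreasing base of open neighbourhoods of $0$. By Baire's theorem we can choose successively
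\[e_n\in U_n\setminus\bigcup_{p\text{ prime}}\big(\Z e_1+\dots+\Z e_{n-1}+pX\big).\]
This null sequence is linearly independent in the $\Z/p\Z$-vector space $X/pX$ for every $p$. Suppose that $\sum q_ne_n\in X$, and let $d$ be the least common denominator of the $q_n$. If a prime $p$ divided $d$, then $\sum(dq_n)e_n\in pX$ would be a nontrivial relation modulo $p$. So $d=1$ and the sequence is pure, contrary to (v).

Hence $pX$ is open for some $p$, and it contains a convex neighbourhood $U$ of $0$. By~\eqref{eq root}, every element of $U$ has the form $pu$ with $u\in U$. The subgroup $G$ generated by $U$ is therefore open and satisfies $pG=G$.

Now suppose that $X$ is connected, so that every neighbourhood of $0$ generates $X$. If the conditions hold, then $X=G=pX$. The seminorms $\rho_U$ of~\eqref{eq gauge} are defined on all of $X_\Q$. For $x\in X$, the inequality $\rho_U(x)<1$ implies $x\in U$, while $kx\in U$ implies $\rho_U(x)\le1/k$. So, as $U$ runs through a countable base of symmetric convex neighbourhoods of $0$, these seminorms induce the topology of $X$. The completion of $X_\Q$ with respect to them is a real Fr\'echet space. The subgroup $X$ is closed in it, and is stable under multiplication by the dense subring $\Z[1/p]$ of $\R$. Thus $X$ is a closed linear subspace, and so a Fr\'echet space. The converse holds because vector spaces are divisible.
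\end{proof}

\begin{example}[Closed subgroups of Fr\'echet spaces]\label{ex closed}
Let $X$ be a closed subgroup of a real Fr\'echet space. An open semidivisible subgroup of $X$ is closed and stable under some $\Z[1/p]$, so it is a linear subspace. Hence $X$ satisfies the Krein-Milman theorem if and only if some linear subspace is open in $X$.

In particular, the theorem fails in $\Z^\N$. It also fails in the well-known group of integer-valued functions in $L_1([0,1])$, where the indicator functions of disjoint nondegenerate intervals form a pure null sequence. This group is connected, since $t\mapsto f\mathbf 1_{[0,t]}$ joins $0$ to $f$. So semidivisibility, unlike connectedness, cannot simply be deleted from~\cite[Theorem 3.1]{BG16}. For more on closed subgroups of Banach spaces, see~\cite{ADG94}. \qede
\end{example}

\begin{remark}\label{rmk separation}
Let $(e_n)_{n\ge0}$ be a pure null sequence, and let $B$ be the compact convex set of Proposition~\ref{prop km fails}. Then $e_0\notin B$, but by~\eqref{eq average} every continuous additive $\varphi:X\to\R$ satisfies
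\[\varphi(e_0)=\sum_{i\ge0}2^{-i-1}\varphi(y_i)\le\max_B\varphi.\]
By Example~\ref{ex closed}, this can happen in a connected locally convex group. The strict separation theorem~\cite[Theorem 2.3]{BG16}, which is stated for all such groups, therefore needs a further hypothesis. Our proofs do not use it. \qede
\end{remark}

\section{Conclusion}
Among locally convex groups whose compact sets are sequentially compact, a pure null sequence is the only obstruction to the Krein-Milman theorem and to Milman's converse. Example~\ref{ex beta} shows that in general groups the Krein-Milman theorem can fail without one. We do not know whether conditions (i)--(iv) of Theorem~\ref{thm main} remain equivalent to each other in every locally convex group.

\end{document}
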